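\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Strong Consistency of\\ Factorial $K$-means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorial $k$-means (FKM) clustering estimates cluster centers together with the
subspace that contains them. Terada proved that the estimator is strongly consistent.
We give a short, self-contained proof of his theorem from the ordinary strong law of
large numbers, Fatou's lemma and the Bolzano--Weierstrass theorem. The proof needs no
uniform law of large numbers, no bound on the centers and no separate existence argument.
It also shows that the moment, growth and non-degeneracy conditions of the theorem can
all be dropped.

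\medskip
\noindent\textbf{Keywords:} subspace clustering, $k$-means, strong consistency, Fatou's lemma.
\end{abstract}

\section{Introduction}\label{section:1}

Groups in multivariate data are often separated along a few directions only, and these
need not be the directions of largest variance. Reduced $k$-means (RKM) clustering
(De Soete and Carroll (1994)) and factorial $k$-means (FKM) clustering
(Vichi and Kiers (2001)) therefore choose the directions and the groups by minimizing one
criterion. The basic statistical question is whether the sample optimizers of this
criterion approach the population optimizers.

Terada (2013, Theorem 1) answered this question for FKM clustering with a general loss.
His proof, which is the only one known to us, follows the work of Pollard (1981) on
$k$-means and of Terada (2012) on RKM clustering. It confines first one center and then
all centers to a ball, once for the population and once for the sample. On the resulting
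compact set it establishes a uniform strong law of large numbers (SLLN), the continuity
of the criterion and an identification condition. These steps take six lemmas, two
propositions and a corollary.

Other routes are available for related problems. The method of Wald (1949), presented in
van der Vaart (1998, Section 5.2.1), replaces the uniform SLLN by one-sided bounds on a
finite cover of a compactified parameter space. For $k$-means, Cuesta and Matr\'an (1988)
use weak convergence and the Skorohod representation, Thorpe et al.\ (2015) use
$\Gamma$-convergence, and Jaffe (2022) proves continuity properties of the map from a
distribution to its set of optimizers. Jaffe obtains convergence to this set without
uniqueness, under a moment condition and for a support with at least $k$ points.

In this paper, we do not try to prevent centers from diverging. The key observation is
that \emph{an optimizer remains an optimizer when centers are added to it}, up to a total
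of $k$. Along a subsequence of sample optimizers, each center converges or diverges, and a
one-sided bound shows that the limits of the convergent centers already attain the
population minimum. We add the divergent centers to these limits, exactly where they
stand. The result is a population optimizer, which may move with the sample size but whose
distance from the sample optimizer tends to zero. Existence, consistency and convergence
of the minimum value then follow from one chain of inequalities. No compactification,
covering argument or theory of weak convergence is involved.

Several ideas here are classical. That a lower bound suffices goes back to Wald (1949).
That a divergent center leaves a problem with fewer centers underlies Pollard (1981) and
the existence proofs of quantization theory (Graf and Luschgy (2000, Section 4)); see also
Sabin and Gray (1986) for centers at infinity, and Blanchard et al.\ (2025) for limits of
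the non-divergent centers. Our only lemma is a special case of Fatou's lemma for varying
measures (Serfozo (1982); Feinberg et al.\ (2014, Theorem 1.1)), and we prove it directly
in a few lines. The step that we have not seen elsewhere is to keep the divergent centers
in the population optimizer, which removes the need to bound them.

Sections \ref{section:2} and \ref{section:3} give the definitions, and
Section \ref{section:4} proves the lower bound. The theorem is stated in
Section \ref{section:5} and proved in Section \ref{section:6}.

\section{Factorial $K$-means clustering}\label{section:2}

Fix integers $k\ge1$ and $1\le q\le p$. Let $\mathcal{R}_k$ be the family of non-empty
subsets of $\mathbb{R}^q$ with at most $k$ points, let $\mathcal{O}(p\times q)$ be the
compact set of $p\times q$ matrices $A$ with $A^TA=I_q$, and put
$\Xi_k:=\mathcal{R}_k\times\mathcal{O}(p\times q)$. For $\theta=(F,A)\in\Xi_k$, the
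distance from the projection of $\bm{x}\in\mathbb{R}^p$ to its nearest center is
$$
\rho_\theta(\bm{x}):=\min_{\bm{f}\in F}\|A^T\bm{x}-\bm{f}\|.
$$
Since $\|A^T\bm{x}\|\le\|\bm{x}\|$, we have
\begin{equation}\label{eq:lip}
|\rho_\theta(\bm{x})-\rho_\theta(\bm{y})|\le\|\bm{x}-\bm{y}\|
\qquad\text{for all }\theta,\ \bm{x},\ \bm{y}.
\end{equation}

Throughout, $\psi:[0,\infty)\to[0,\infty)$ is continuous and
non-decreasing.\footnote{Terada (2013) prints ``decreasing''. This is a misprint: he also
requires $\psi\ge0$ and $\psi(0)=0$, and his proofs use that $\psi$ is non-decreasing.}
For a Borel probability measure $Q$ on $\mathbb{R}^p$, the FKM loss and its infimum are
$$
\Psi(\theta,Q):=\int\min_{\bm{f}\in F}\psi(\|A^T\bm{x}-\bm{f}\|)\,Q(d\bm{x})
=\int\psi(\rho_\theta)\,dQ,
\qquad
m_k(Q):=\inf_{\theta\in\Xi_k}\Psi(\theta,Q),
$$
with values in $[0,\infty]$. The method of Vichi and Kiers (2001) minimizes this loss for
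$\psi(r)=r^2$ and an empirical measure $Q$.

\section{Preliminaries}\label{section:3}

Let $\bm{X}_1,\bm{X}_2,\dots$ be i.i.d.\ with distribution $P$ on $\mathbb{R}^p$, and let
$P_n$ be the empirical measure of the first $n$ of them. The sets of population and
sample global optimizers are
$$
\Theta':=\{\theta\in\Xi_k\mid\Psi(\theta,P)=m_k(P)\},\qquad
\Theta_n':=\{\theta\in\Xi_k\mid\Psi(\theta,P_n)=m_k(P_n)\}.
$$
We measure distances in $\Xi_k$ by
$d((F,A),(G,B)):=\{d_H(F,G)^2+\|A-B\|^2\}^{1/2}$, with the Frobenius norm on matrices, and
write $d(\theta,\Theta'):=\inf_{\theta'\in\Theta'}d(\theta,\theta')$. Here $d_H$ is the
symmetric Hausdorff distance, which dominates the one-sided version displayed in
Terada (2013). We set $\psi(r):=\psi(0)$ for $r<0$ and $\psi(\infty):=\sup\psi$, so that
$\psi$ is a continuous non-decreasing map from $(-\infty,\infty]$ to $[0,\infty]$.

For each $l\in\mathbb{N}$, fix a partition $\mathcal{C}_l$ of $\mathbb{R}^p$ into
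countably many half-open cubes of diameter $1/l$. Fix also $\eta_1,\eta_2,\ldots\in\Xi_k$
with $\inf_i\Psi(\eta_i,P)=m_k(P)$. By countably many applications of the SLLN, there is an
event $\Omega_1$ of probability one on which
\begin{equation}\label{eq:cubes}
P_n(C)\to P(C)\qquad\text{for all $l$ and all }C\in\mathcal{C}_l,
\end{equation}
and $\limsup_n\Psi(\eta_i,P_n)\le\Psi(\eta_i,P)$ for all $i$ (this is trivial when the
right side is infinite). Since $m_k(P_n)\le\Psi(\eta_i,P_n)$ for all $i$, on $\Omega_1$ we
also have
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}m_k(P_n)\le m_k(P).
\end{equation}
From here on the argument is deterministic.

\section{A lower bound for the empirical loss}\label{section:4}

\begin{lemma}\label{Lemma:1}
Fix an outcome in $\Omega_1$. Let $\theta_n\in\Xi_k$, and suppose that $\rho_{\theta_n}$
converges pointwise to $\rho:\mathbb{R}^p\to[0,\infty]$ as $n\to\infty$ along an infinite
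set $N\subset\mathbb{N}$. Then
$$
\int\psi(\rho)\,dP\le\liminf_{n\in N}\Psi(\theta_n,P_n).
$$
\end{lemma}

\begin{proof}
Fix $l$, and let $C\in\mathcal{C}_l$ satisfy $P(C)>0$. By \eqref{eq:lip}, we have
$\psi(\rho_{\theta_n}(\bm{x})-1/l)\le\psi(\rho_{\theta_n}(\bm{y}))$ for all
$\bm{x},\bm{y}\in C$. Integrating over $C\times C$ against
$P(d\bm{x})P_n(d\bm{y})/P(C)$ gives
$$
\frac{P_n(C)}{P(C)}\int_C\psi(\rho_{\theta_n}-1/l)\,dP
\le\int_C\psi(\rho_{\theta_n})\,dP_n.
$$
Let $w_n$ equal $P_n(C)/P(C)$ on each such cube, and zero elsewhere. Summing over these
cubes gives
$$
\int w_n\,\psi(\rho_{\theta_n}-1/l)\,dP\le\Psi(\theta_n,P_n).
$$
By \eqref{eq:cubes}, $w_n\to1$ $P$-almost everywhere, so Fatou's lemma yields
$\int\psi(\rho-1/l)\,dP\le\liminf_{n\in N}\Psi(\theta_n,P_n)$. Let $l\to\infty$ and use
monotone convergence.
\end{proof}

\section{Consistency theorem}\label{section:5}

\subsection{Existence of optimizers and strong consistency}

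Theorem 1 of Terada (2013) assumes, in addition to our standing conditions on $\psi$, that
\begin{itemize}
\item[(a)] $\psi(0)=0$, and $\psi(2r)\le\lambda\psi(r)$ for some $\lambda>0$ and all $r>0$;
\item[(b)] $\int\psi(\|\bm{x}\|)\,P(d\bm{x})<\infty$;
\item[(c)] $m_j(P)>m_k(P)$ for $j=1,\dots,k-1$.
\end{itemize}
It concludes that $\Theta'\neq\emptyset$ and that, almost surely, $m_k(P_n)\to m_k(P)$ and
$d(\hat\theta_n,\Theta')\to0$ for measurable estimators $\hat\theta_n\in\Theta_n'$. We
obtain these conclusions without (a), (b) or (c).

\begin{theorem}\label{Theorem:1}
For every distribution $P$ on $\mathbb{R}^p$, the set $\Theta'$ is non-empty. Moreover, on
the probability-one event $\Omega_1$,
$$
\lim_{n\to\infty}m_k(P_n)=m_k(P)
\qquad\text{and}\qquad
\lim_{n\to\infty}d(\theta_n,\Theta')=0
$$
for every sequence $\theta_n\in\Xi_k$ with $\Psi(\theta_n,P_n)-m_k(P_n)\to0$. In
particular, this holds for every choice of $\theta_n\in\Theta_n'$.
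\end{theorem}

\begin{proof}
See Section \ref{section:6}.
\end{proof}

The first assertion, applied to the distribution $P_n$, shows that
$\Theta_n'\neq\emptyset$. Since $\Omega_1$ does not depend on the choice of $\theta_n$, no
measurable selection is required.

Dropping (b) is useful for FKM clustering. If $\psi(r)=r^2$ and $q$ of the variables have
finite variance, then $m_k(P)<\infty$ however heavy the tails of the other variables are.
When $m_k(P)=\infty$, we have $\Theta'=\Xi_k$, and the theorem says only that
$m_k(P_n)\to\infty$. There is thus no conflict with the inconsistency examples of
Blanchard et al.\ (2025), whose population optimizers are defined by a renormalized loss.

\subsection{Boundedness of the centers}

Without (c), optimal centers can indeed diverge: if $P$ is a point mass and $k=2$, the
second center may be placed anywhere. With (c), boundedness can be recovered afterwards.
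The following fact is not used in the proof of the theorem.

\begin{col}\label{Col:1}
Suppose that $k\ge2$ and $m_{k-1}(P)>m_k(P)$. Then there is $M$ such that all centers of
all members of $\Theta'$ have norm at most $M$. On $\Omega_1$, for all large $n$, all
centers of all members of $\Theta_n'$ have norm at most $M+1$.
\end{col}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Proof of the theorem}\label{section:6}

Fix an outcome in $\Omega_1$ and a sequence $\theta_n=(F_n,A_n)$ with
$\Psi(\theta_n,P_n)-m_k(P_n)\to0$. Such sequences exist because $m_k(P_n)$ is a finite
infimum. Write $F_n=\{\bm{f}_{n1},\dots,\bm{f}_{nk}\}$, with repetitions if necessary.

By the Bolzano--Weierstrass theorem, every infinite set of indices has an infinite subset
$N$ along which, for some $A\in\mathcal{O}(p\times q)$ and some possibly empty
$J\subset\{1,\dots,k\}$,
\begin{equation}\label{eq:sub}
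A_n\to A,\qquad
\bm{f}_{nj}\to\bm{f}_j\in\mathbb{R}^q\quad(j\in J),\qquad
\|\bm{f}_{nj}\|\to\infty\quad(j\notin J).
\end{equation}
Since $\|A_n^T\bm{x}-\bm{f}_{nj}\|\ge\|\bm{f}_{nj}\|-\|\bm{x}\|$, the divergent centers
drop out in the limit: along $N$, for every $\bm{x}$,
\begin{equation}\label{eq:limit}
\rho_{\theta_n}(\bm{x})\to\rho(\bm{x}):=\min_{j\in J}\|A^T\bm{x}-\bm{f}_j\|
\qquad(\min\emptyset:=\infty).
\end{equation}
Now replace the convergent components of $\theta_n$ by their limits, and leave the others
unchanged:
$$
\theta_n':=\bigl(\{\bm{f}_j\mid j\in J\}\cup\{\bm{f}_{nj}\mid j\notin J\},\ A\bigr)\in\Xi_k.
$$
Then $d(\theta_n,\theta_n')\to0$ along $N$. Also $\rho_{\theta_n'}\le\rho$, because
$\rho_{\theta_n'}$ is a minimum over more centers. Hence, for each $i\in N$,
$$
m_k(P)\le\Psi(\theta_i',P)\le\int\psi(\rho)\,dP
\le\liminf_{n\in N}m_k(P_n)\le\limsup_{n\in N}m_k(P_n)\le m_k(P),
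$$
where the third inequality is Lemma \ref{Lemma:1} together with the choice of $\theta_n$,
and the last is \eqref{eq:upper}. Equality therefore holds throughout. Thus
$\theta_i'\in\Theta'$ for every $i\in N$, so the non-random set $\Theta'$ is non-empty, and
along $N$ we have
$$
m_k(P_n)\to m_k(P),\qquad d(\theta_n,\Theta')\le d(\theta_n,\theta_n')\to0.
$$
Since every infinite set of indices contains such an $N$, both limits hold along the whole
sequence. \qed

\section{Conclusion}\label{section:7}

We have derived the existence of population optimizers and the strong consistency of FKM
clustering from one lower bound and one subsequence argument, for an arbitrary distribution
and an arbitrary non-negative, continuous, non-decreasing loss. Independence entered only
through \eqref{eq:cubes} and \eqref{eq:upper}, so Birkhoff's theorem extends the proof to
stationary ergodic data. The proof also applies to RKM clustering once
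$\|A^T\bm{x}-\bm{f}\|$ is replaced by $\|\bm{x}-A\bm{f}\|$, since this quantity is again
jointly continuous, $1$-Lipschitz in $\bm{x}$, and at least $\|\bm{f}\|-\|\bm{x}\|$. The
argument gives no rate of convergence.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Blanchard, M., Jaffe, A. Q., Zhivotovskiy, N. (2025). Consistency and inconsistency
in $k$-means clustering. arXiv:2507.06226.
\item Cuesta, J. A., Matr\'an, C. (1988). The strong law of large numbers for $k$-means and
best possible nets of Banach valued random variables. \emph{Probability Theory and Related
Fields} 78, 523--534.
\item De Soete, G., Carroll, J. D. (1994). $K$-means clustering in a low-dimensional
Euclidean space. In \emph{New Approaches in Classification and Data Analysis}, 212--219.
Springer, Berlin.
\item Feinberg, E. A., Kasyanov, P. O., Zadoianchuk, N. V. (2014). Fatou's lemma for weakly
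converging probabilities. \emph{Theory of Probability and Its Applications} 58, 683--689.
arXiv:1206.4073.
\item Graf, S., Luschgy, H. (2000). \emph{Foundations of Quantization for Probability
Distributions}. Lecture Notes in Mathematics 1730. Springer, Berlin.
\item Jaffe, A. Q. (2022). Strong consistency for a class of adaptive clustering
procedures. arXiv:2202.13423. Later retitled \emph{Asymptotic theory of geometric and
adaptive $k$-means clustering}.
\item Pollard, D. (1981). Strong consistency of $k$-means clustering. \emph{Annals of
Statistics} 9, 135--140.
\item Sabin, M. J., Gray, R. M. (1986). Global convergence and empirical consistency of the
generalized Lloyd algorithm. \emph{IEEE Transactions on Information Theory} 32, 148--155.
\item Serfozo, R. (1982). Convergence of Lebesgue integrals with varying measures.
\emph{Sankhy\=a, Series A} 44, 380--402.
\item Terada, Y. (2012). Strong consistency of reduced $k$-means clustering.
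arXiv:1212.4942.
\item Terada, Y. (2013). Strong consistency of factorial $k$-means clustering.
arXiv:1301.0676. Published in \emph{Annals of the Institute of Statistical Mathematics} 67
(2015), 335--357. We refer to the arXiv version.
\item Thorpe, M., Theil, F., Johansen, A. M., Cade, N. (2015). Convergence of the $k$-means
minimization problem using $\Gamma$-convergence. arXiv:1501.01320.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Vichi, M., Kiers, H. A. L. (2001). Factorial $k$-means analysis for two-way data.
\emph{Computational Statistics \& Data Analysis} 37, 49--64.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics} 20, 595--601.
\end{list}
\endgroup

\appendix
\section{Boundedness of $\Theta'$}\label{app}

\begin{proof}[Proof of Corollary \ref{Col:1}]
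If no such $M$ exists, choose $\theta_n\in\Theta'$ with $\|\bm{f}_{n1}\|\to\infty$, and pass
to a subsequence satisfying \eqref{eq:sub}, and hence \eqref{eq:limit}. Then $1\notin J$,
so $\rho\ge\rho_\eta$ for some $\eta\in\Xi_{k-1}$; if $J$ is empty, any $\eta$ will do. By
Fatou's lemma,
$$
m_{k-1}(P)\le\int\psi(\rho)\,dP\le\liminf_{n\in N}\Psi(\theta_n,P)=m_k(P),
$$
contrary to the hypothesis. For the second assertion, note that a parameter with a center
of norm greater than $M+1$ is at distance at least $1$ from $\Theta'$. If $\Theta_n'$
contained such a parameter for infinitely many $n$, choosing it as $\theta_n$ for those $n$
would contradict Theorem \ref{Theorem:1}.
\end{proof}

\end{document}
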